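# PENALTY PATHS AND KUHN–TUCKER POINTS WHEN MONOTONICITY FAILS IN ONE OR TWO DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality of a quadratic function on a polytope, with rational data written in binary. If the Hessian has one negative eigenvalue, bisection finds a solution in polynomial time. We prove that it is nevertheless PSPACE-complete to decide where the continuous path of a penalty method leads, even if only one linear constraint is penalized. The same holds for the Lemke–Howson path with a prescribed missing label, in games that are zero-sum except for one entry. With two negative eigenvalues, finding any exact Kuhn–Tucker point is CLS-complete, even on a cube. Finding a local minimizer of a concave quadratic function of rank two on a polytope is PLS-complete. All these results come from one exact penalty construction.

**Key words.** Penalty path, variational inequality, negative eigenvalue, exactness, Kuhn–Tucker point, computational complexity.

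## 1. Introduction.

A penalty method embeds a constrained problem in a family of simpler problems depending on one parameter. For monotone variational inequalities, Muu and Oettli [14] showed that this family obeys Le Châtelier's principle: the value of the penalty function depends monotonically on the parameter. They used this to locate the right parameter by bisection. We ask how complicated the family, and the problem itself, can become under the smallest departures from monotonicity.

We consider the problem

$$x^*\in C,\qquad f(x^*,z):=\langle\nabla\varphi(x^*),z-x^*\rangle\ge0\quad\forall z\in C,$$

where $C$ is a polytope and $\varphi$ is quadratic. Its solutions are the Kuhn–Tucker points of $\varphi$ on $C$. The function $f$ is monotone exactly when the Hessian of $\varphi$ has no negative eigenvalue. Our results are the following.

- *One direction.* Let $\varphi(x)=\langle c,x\rangle-x_1^2$, and let one linear constraint be penalized. Deciding where the continuous path of penalized solutions leads is PSPACE-complete. Hardness persists if the parameter is steered continuously up and down and conditional gradient steps are inserted at will (Theorem 5.1).
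- *Games.* Computing the output of the Lemke–Howson algorithm for a prescribed missing label is PSPACE-complete, even if the sum of the payoff matrices has one nonzero entry (Theorem 5.2).
- *Two directions.* Let $\varphi(x)=\langle c,x\rangle-x_1^2-x_2^2$. Finding a Kuhn–Tucker point is CLS-complete, and finding a local minimizer is PLS-complete. The first statement also holds on a cube if positive eigenvalues are admitted (Theorems 6.1 and 6.2).

With one negative eigenvalue, some Kuhn–Tucker point can be found in polynomial time (Proposition 2.1). Thus the threshold for Kuhn–Tucker points is exactly two, unless all of CLS is solvable in polynomial time.

Global minimization is NP-hard with one negative eigenvalue [15]. Fearnley, Goldberg, Hollender and Savani [7] proved that finding a Kuhn–Tucker point on a cube is CLS-complete, with no bound on the number of negative eigenvalues. Theorem 6.1 strengthens their theorem and does not use it. Local minimization of indefinite functions with two negative eigenvalues is NP-hard [18, Corollary B.1]; our result concerns concave functions. Following homotopy paths is PSPACE-complete for general bimatrix games [9] and for planar maps given by circuits [8]. Equilibria are PPAD-hard to find in games of rank three [13], but the games of Theorem 5.2 have rank one and can be solved in polynomial time [1].

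The proofs rest on a polytope of polynomial size which represents a paraboloid, slightly perturbed by an arbitrary circuit-computable function. It is built with reflections [4, 11] and Balas' formulation of a union [2]. Enforcing integrality by a parabola goes back to [15, 12], and a division of the grid into four classes also occurs in [7]. Our instances have exponentially large coefficients, and we claim no hardness at low accuracy. Indeed, for a fixed number of negative eigenvalues even the global minimum admits an approximation scheme [17].

Section 2 contains definitions and lemmata. The polytope is described in Section 3, and its exactness property is proved in Section 4. Sections 5 and 6 treat one and two directions respectively.

## 2. Problem Statement and Auxiliary Results.

All polytopes are nonempty and given by rational linear inequalities, and $|\cdot|$ is the Euclidean norm. We use freely that vertices and optimal values of linear programs have polynomial bit length [16, Chapter 10].

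Let $M$ be a polytope, let $p$ be affine, and let $C:=\{x\in M:p(x)\le0\}$ be nonempty. With $f$ as above we consider

$$x\in C,\qquad f(x,z)\ge0\quad\forall z\in C,\tag{$P$}$$

and, for $\nu\ge0$,

$$x\in M,\qquad f(x,z)+\nu\,(p(z)-p(x))\ge0\quad\forall z\in M.\tag{$P_\nu$}$$

The parameter of [14] is $1/\nu$. Let $S(\nu)$ be the solution set of $(P_\nu)$. If $x\in S(\nu)$ and $p(x)=0$, then $x$ solves $(P)$. When no penalty is involved we take $C=M$.

A *continuation arc* is a continuous curve of pairs $(x,\nu)$ with $x\in S(\nu)$. This notion also covers nonlinear penalties. For a nondecreasing $C^1$ function $\psi$, a Kuhn–Tucker point of $\varphi+\psi\circ p$ on $M$ lies in $S(\nu)$ with $\nu=\psi'(p(x))$.

A *descent step* replaces $(x,\nu)$ by $(x',\nu)$, where $x'$ minimizes $\langle\nabla\varphi(x)+\nu\nabla p,\cdot\rangle$ on $M$. For concave $\varphi$ this is a step of the conditional gradient method. A *penalty path* is a finite succession of continuation arcs and descent steps.

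We shall reduce from the following problems. Recall that CLS $=$ PPAD $\cap$ PLS [6].

(i) Deciding the truth of a quantified Boolean formula is PSPACE-complete.

(ii) Let $g$ and $\nabla g$ be given on $[0,1]^2$ by arithmetic circuits that can be evaluated in polynomial time, both being $L_g$-Lipschitz. Given $L_g$ and $\epsilon_0>0$ in binary, it is CLS-hard to find a point at which $-\nabla g$ is within $\epsilon_0$ of the normal cone. The corresponding problem on any polytope belongs to CLS [6].

(iii) Let a Boolean circuit compute $\mathcal S:\{0,\dots,N\}\to\{0,\dots,N\}$. Call $u$ *active* if $\mathcal S(u)>u$, and let $0$ be active. It is PLS-complete to find an active $u$ for which $\mathcal S(u)$ is not active. This is the problem ITER, see [6].

We call $x\in C$ an *$\eta$-solution* if $f(x,z)\ge-\eta$ for all $z\in C$. The first lemma is standard.

**Lemma 2.1.** One can compute in polynomial time an $\eta>0$ such that every rational $\eta$-solution can be turned into a solution of $(P)$ in polynomial time.

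**Proof.** Let $C=\{x:Ax\le b\}$, with $m$ rows. For an $\eta$-solution $x$, linear programming duality gives $\mu$ with

$$Ax\le b,\qquad\mu\ge0,\qquad\nabla\varphi(x)+A^T\mu=0,\tag{2.1}$$

and $\langle\mu,b-Ax\rangle\le\eta$. For each $i$ select the smaller of $\mu_i$ and $(b-Ax)_i$. Minimize the sum of the selected affine forms over the polyhedron (2.1). The minimum lies in $[0,m\sqrt\eta]$, and its bit length is polynomially bounded independently of the selection. For suitable $\eta$ it is therefore $0$, and any minimizer solves $(P)$. Q.E.D.

The next proposition is a routine use of bisection over convex problems, as in [14, 1]. We include it for comparison.

**Proposition 2.1.** If the Hessian has at most one negative eigenvalue, then $(P)$ can be solved in polynomial time.

**Proof.** Symmetric elimination gives $\varphi=\psi-\frac\gamma2\langle a,\cdot\rangle^2$ with $\psi$ convex, $\gamma\ge0$ and rational data. Let $x_t$ minimize $\psi_t:=\psi-\gamma t\langle a,\cdot\rangle$ on $C$. This is a convex quadratic program and can be solved in polynomial time.

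Start from an interval $[t',t'']$ containing $\langle a,C\rangle$. Bisection preserves the inequalities $\langle a,x_{t'}\rangle\ge t'$ and $\langle a,x_{t''}\rangle\le t''$. Hence some convex combination $(x,t)$ of $(x_{t'},t')$ and $(x_{t''},t'')$ satisfies $\langle a,x\rangle=t$, so that $\nabla\psi_t(x)=\nabla\varphi(x)$.

Both endpoints, and therefore $x$, minimize $\psi_t$ up to $\omega:=\gamma(t''-t')\operatorname{diam}\langle a,C\rangle$. For $\omega\le1$, comparison with $x+\sqrt\omega(z-x)$ gives $f(x,z)\ge-(1+c_0)\sqrt\omega$, where $c_0$ bounds the quadratic part of $\psi$ on $C-C$. After polynomially many bisections Lemma 2.1 applies. Q.E.D.

Put $m_i:=2^{i+1}-1$. Let $Z_n$ be the polytope in the variables $z_0,\dots,z_n,h_1,\dots,h_n$ given by $0\le z_0\le1$, $0\le h_i\le1$, and

$$\alpha_i:=z_i-z_{i-1}\ge h_i,\qquad\beta_i:=m_i-z_i-z_{i-1}\ge1-h_i.$$

For $a\in\{0,1\}^n$ let $Z_n(a)$ be the face on which $\alpha_i=0$ if $a_i=0$, and $\beta_i=0$ if $a_i=1$.

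**Lemma 2.2.** On $Z_n$ one has $0\le z_i\le m_i$ and

$$z_0^2+\sum_i m_i\alpha_i-z_n^2=\sum_i\alpha_i\beta_i.\tag{2.2}$$

On $Z_n(a)$ one has $h=a$, every $z_0\in[0,1]$ occurs, and $z_0\mapsto z_n$ is an isometry of $[0,1]$ onto $[2j(a),2j(a)+1]$. Here $j$ is a bijection of $\{0,1\}^n$ onto $\{0,\dots,2^n-1\}$, computable in polynomial time.

**Proof.** The bounds follow from $z_{i-1}\le z_i\le m_i-z_{i-1}$. Summing the identities $\alpha_i\beta_i=m_i\alpha_i-z_i^2+z_{i-1}^2$ gives (2.2).

We always have $\alpha_i+\beta_i=m_i-2z_{i-1}\ge1$. Hence $\alpha_i=0$ is feasible and forces $h_i=0$, while $\beta_i=0$ is feasible and forces $h_i=1$. The first choice leaves the interval $[2j,2j+1]$ fixed. The second reflects it onto the interval with index $2^i-1-j$. Induction finishes the proof. Q.E.D.

**Lemma 2.3.** For an integer $N\ge1$ and a rational $\delta>0$ one can construct in polynomial time a polytope $\Pi(N,\delta)$ in a nonnegative orthant, with two distinguished coordinates $t,\sigma$, such that $0\le t\le N$ and $\sigma\ge t^2$ throughout. Moreover, every $t\in[0,N]$ is attained with $\sigma\le t^2+\delta$.

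**Proof.** Take $Z_k$ with $z_0=0$, and set $t=Nz_k/m_k$ and $\sigma=(N/m_k)^2\sum m_i\alpha_i$. By (2.2), $\sigma\ge t^2$, with equality on the faces $Z_k(a)$. The values of $z_k$ on these faces include $0$ and $m_k$, and consecutive values differ by at most $3$. Interpolating between two consecutive ones gives $\sigma-t^2\le9N^2/(4m_k^2)$. Choose $k$ so that this is at most $\delta$. Q.E.D.

## 3. Description of the Polytope.

Let $N=2^{n+1}$ with $n\ge1$, and $D:=[0,N]^2$. A *grid function* is a map $G:\{0,\dots,N\}^2\to\mathbb Z_{\ge0}$ given by a Boolean circuit. We cut every unit square along its diagonal parallel to $(1,1)$ and extend $G$ affinely to each triangle. The number of output bits provides an integer Lipschitz constant $L\ge1$ for $G$ on $D$.

We sort the triangles into eight classes $\kappa=(e,\Delta)$. Here $e\in\{0,1\}^2$, and $\Delta$ is one of the two triangles of $[0,1]^2$, with vertices $d^0,d^1,d^2$. The class $\kappa$ consists of the triangles $2j+e+\Delta$ with $j\in\{0,\dots,2^n-1\}^2$.

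**Construction.** Let $\delta>0$ be rational. Steps 1 to 3 are carried out for each $\kappa$.

*Step 1.* [Choice of a triangle.] Take two copies of $Z_n$, marked by $r=1,2$. Take a NAND circuit which computes from $h^1,h^2\in\{0,1\}^n$ the binary digits of $j=(j(h^1),j(h^2))$ and of the three numbers $G(2j+e+d^i)$. For each gate, with inputs $\xi',\xi''$, introduce a variable $\xi\in[0,1]$ with

$$\xi\ge1-\xi',\qquad\xi\ge1-\xi'',\qquad\xi\le2-\xi'-\xi''.$$

Regard $j$ as a linear function of its digit variables.

*Step 2.* [Interpolation.] Introduce $u_0,u_1,u_2\ge0$ with sum $1$, and $y\in\mathbb R^2$ with

$$y=(z_n^1,z_n^2)+e=2j+e+\sum_i u_id^i.$$

Let $\xi_{il}$ be the variable for the $l$-th digit of $G(2j+e+d^i)$. Introduce $v_{il}$ and $w$ with

$$0\le v_{il}\le\xi_{il},\qquad u_i+\xi_{il}-1\le v_{il}\le u_i,\qquad w=\sum_{i,l}2^lv_{il}.$$

Call the resulting polytope $Q_\kappa$. It does not depend on $\delta$, and $y\in D$ on it.

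*Step 3.* [The paraboloid.] Append two copies of $\Pi(1,\delta/2)$ with $t^r=z_0^r$, and the variable

$$s=\sum_{r=1}^2\Big(\sigma^r+\sum_i m_i\alpha_i^r+2e_rz_n^r+e_r^2\Big).$$

Write the resulting polytope as $\{x^\kappa:A_\kappa x^\kappa\le b_\kappa\}$.

*Step 4.* [Union.] Let $M$ consist of all $x=(y,s,w,(x^\kappa,\theta_\kappa)_\kappa)$ with

$$A_\kappa x^\kappa\le\theta_\kappa b_\kappa,\qquad\theta\ge0,\qquad\sum_\kappa\theta_\kappa=1,\qquad(y,s,w)=\sum_\kappa(y^\kappa,s^\kappa,w^\kappa).$$

Thus $y=(x_1,x_2)$, and all coordinates are nonnegative on $M$.

For $a=(a^1,a^2)$ let $Q_\kappa(a)$ be the face of $Q_\kappa$ determined by $Z_n(a^1)$ and $Z_n(a^2)$.

**Claim 1.** On $Q_\kappa(a)$ the point $y$ runs through the triangle $2(j(a^1),j(a^2))+e+\Delta$, and $w=G(y)$.

**Proof.** By Lemma 2.2 the circuit has the Boolean input $a$. The inequalities then force every gate to its correct value, and they force $v_{il}=\xi_{il}u_i$. By the same lemma every $u$ is compatible with suitable $z_0^1,z_0^2$. Q.E.D.

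Put $\pi:=\sum_{r,i}\alpha_i^r\beta_i^r$.

**Claim 2.** One can compute in polynomial time an integer $K\ge1$ such that $|w-G(y)|\le K\pi$ on every $Q_\kappa$.

**Proof.** Choose an integer $R$ of polynomial bit length which bounds the diameter of each $Q_\kappa$ and the common denominator of each of its vertices. Let $x\in Q_\kappa$. From every pair $\alpha_i^r,\beta_i^r$ select the form which is smaller at $x$, and let $\ell$ be the sum of the selected forms. Then $\ell$ has integer coefficients, is nonnegative on $Q_\kappa$, and vanishes exactly on some face $Q_\kappa(a)$. This face is nonempty by Claim 1. Since $\alpha_i^r+\beta_i^r\ge1$, we have $\ell(x)\le2\pi$.

Write $x$ as a convex combination of vertices. Those outside $Q_\kappa(a)$ have $\ell\ge1/R$, so their total weight is at most $2R\pi$. Replacing them by a point of the face yields $x^\circ\in Q_\kappa(a)$ with $|x-x^\circ|\le2R^2\pi$. By Claim 1 we may take $K:=2(1+L)R^2$. Q.E.D.

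**Theorem 3.1.** For a grid function $G$ and a rational $\delta>0$, the polytope $M$ is constructed in polynomial time and has the following properties, with $K$ independent of $\delta$.

(a) One has $y\in D$ on $M$. Every $y\in D$ belongs to a point of $M$ with $w=G(y)$ and $s\le|y|^2+\delta$.

(b) Every vertex of $M$ satisfies $|w-G(y)|\le K(s-|y|^2)$.

**Proof.** The bound on the time is clear from the construction. On the polytope of Step 3, (2.2) gives

$$s-|y|^2=\pi+\sum_r\big(\sigma^r-(z_0^r)^2\big)\ge\pi.$$

Since $\pi=0$ on the faces $Q_\kappa(a)$, Claim 1 and Lemma 2.3 yield (a).

The polytopes of Step 3 are bounded, so $\theta_\kappa=0$ forces $x^\kappa=0$. Hence every point of $M$ is a convex combination of points at which $\theta$ is a unit vector. In particular $\theta$ is a unit vector at every vertex, and Claim 2 yields (b). Q.E.D.

## 4. Exactness.

Property (b) says that, at the vertices, the single function $s-|y|^2$ is an exact penalty for the relation $w=G(y)$. Since $K$ does not depend on $\delta$, we may fix the penalty coefficient first and $\delta$ afterwards. From now on let

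$$\Lambda:=100KLN^2,\qquad\epsilon:=\Lambda^{-3},\qquad\delta:=\epsilon^2.$$

For $T\in\mathbb R^2$ let $\bar T$ be its projection onto $D$, and define the linear function

$$\ell_T(x):=s-2\langle T,y\rangle+w/\Lambda.$$

**Theorem 4.1.** Every minimizer of $\ell_T$ on $M$ is a convex combination $\sum\lambda_ix^i$, with $\lambda_i>0$, of minimizing vertices. Their components $y^i$ satisfy

$$G(y^i)+\Lambda|y^i-T|^2\le G(y)+\Lambda|y-T|^2+\Lambda\delta\quad\forall y\in D,\tag{4.1}$$

$$|y^i-\bar T|\le1/50.\tag{4.2}$$

Moreover, if $|q|\le2N$ and $y^i+\epsilon q\in D$, then

$$\frac{G(y^i+\epsilon q)-G(y^i)}{\epsilon}+2\Lambda\langle y^i-T,q\rangle\ge-\frac1{20\Lambda}.\tag{4.3}$$

**Proof.** The minimizers form a face of $M$, which gives the first assertion. We have

$$\Lambda\big(\ell_T(x)+|T|^2\big)=w+\Lambda(s-|y|^2)+\Lambda|y-T|^2.$$

At $x^i$ this is at least the left side of (4.1), by Theorem 3.1(b) and $\Lambda\ge K$. At the point supplied by Theorem 3.1(a) it is at most the right side. This proves (4.1).

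Put $\rho:=|y^i-\bar T|$. Since $|y^i-T|^2\ge\rho^2+|\bar T-T|^2$, the choice $y=\bar T$ gives $\Lambda\rho^2\le L\rho+\Lambda\epsilon^2$. Hence $\rho\le L/\Lambda+\epsilon\le1/50$.

Finally take $y=y^i+\epsilon q$ in (4.1) and divide by $\epsilon$. The left side of (4.3) is then at least $-\Lambda\epsilon(1+|q|^2)\ge-5N^2/\Lambda^2\ge-1/(20\Lambda)$. Q.E.D.

## 5. One Direction: Penalty Paths.

We first encode a formula in an array of signs. The construction is a planar evaluation of formulas in the manner of [3].

Consider arrays with $W\ge4$ columns whose first column consists of signs $-$ and whose last column consists of signs $+$. Rows are counted from the bottom. A *chain* is a sequence of cells of equal sign, each immediately to the left of, to the right of, or above its predecessor. An array *accepts* if a chain of signs $-$ leads from column $1$ of the bottom row to column $W-1$ of the top row. It *rejects* if a chain of signs $+$ leads from column $W$ of the bottom row to column $2$ of the top row.

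**Lemma 5.1.** For a quantified Boolean formula $F$ with $k$ variables there is an array with $W=2k+4$ columns and $H=2^{k+2}-3$ rows which accepts if $F$ is true and rejects if $F$ is false. Each entry is computable in polynomial time from $F$ and its position.

**Proof.** For $k=0$ take the row $(-,-,-,+)$ if $F$ is true, and $(-,+,+,+)$ otherwise.

Suppose that $F$ begins with an existential quantifier. Let $E_0,E_1$ be the arrays, of width $W$, for its two instantiations. Stack the following blocks of width $W+2$, from bottom to top:

1. $E_0$, followed on the right by two columns of $+$;
2. the row $(-,+,-,\dots,-,+)$;
3. the row $(-,+,\dots,+,-,+)$;
4. $E_1$, followed by a column of $-$ and a column of $+$;
5. the row $(-,+,-,\dots,-,+)$.

If $E_0$ accepts, its chain moves in block 2 to column $W+1$ and follows that column to the top. If $E_1$ accepts, go up column $1$, follow the chain of $E_1$, and move in block 5 to column $W+1$.

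If both reject, start in column $W+2$, move to column $W$, and follow the chain of $E_0$. Then go up column $2$ to block 3 and move to column $W$. Follow the chain of $E_1$ and finish in column $2$ of block 5.

Reversing the order of the columns together with all signs interchanges acceptance and rejection. De Morgan's rule therefore handles a universal quantifier. An entry is found by one descent through the recursion and at most one evaluation of the quantifier-free part of $F$. Q.E.D.

Let $E(k,j)$ denote the entry in row $k$ and column $j$, read as $\pm1$. Add $(-,+,-,\dots,-,+)$ as row $H+1$. Let $N$ be the least power of two with $N\ge6H+2W$. Define a grid function by

$$G(0,b)=2W,\qquad G(a+1,b)-G(a,b)=E(k_b,j_a),$$

$$j_a:=\min\{W,\,1+\lfloor a/2\rfloor\},\qquad k_b:=\min\{H+1,\,1+\lfloor\min(b,N-b)/3\rfloor\}.$$

It is nonnegative, and it is computable in polynomial time because $W$ is polynomial. On the corresponding polytope $M$ put

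$$\varphi(x):=s+w/\Lambda-x_1^2,\qquad p(x):=N-2x_2.\tag{5.1}$$

Then $\langle\nabla\varphi(x)+\nu\nabla p,\cdot\rangle=\ell_T$ with $T=(x_1,\nu)$. We call $\bar T=(x_1,\min\{\nu,N\})$ the *shadow* of $(x,\nu)$.

Suppose that $F$ is true. Represent the cell in row $k$ and column $j$ by the point $(2j-1,3k-2)$, and join the points of an accepting chain by segments. Extend this line vertically down to height $0$ and up to height $N/2$. Then add its mirror image in the line of height $N/2$. We call the resulting curve $B$ the *barrier*. It has three properties.

1) Every triangle whose distance from $B$ is less than $1$ has horizontal slope $-1$. Indeed, this slope is the increment of $G$ along the horizontal edge of the triangle, and that edge belongs to a cell of the extended chain.

2) The height is monotone along $B$. Hence every horizontal line in $D$ meets $B$ in a point or a segment. By compactness, the parts of $D$ strictly to the left and strictly to the right of $B$ are relatively open. Call the right part $\Omega$.

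3) The abscissa of $B$ is $1$ at heights $0$ and $N$. It is $2W-3\ge5$ at all heights within $1$ of $N/2$.

**Claim 3.** Let $F$ be true and $T\in[0,N]\times[0,\infty)$. Suppose that $\bar T$ is within $1/2$ of $B$ or lies in $[0,1]\times\{0,N\}$. Then every minimizer $x'$ of $\ell_T$ on $M$ satisfies $x'_1\ge T_1+1/(4\Lambda)$.

**Proof.** Take $q=(1,0)$ in Theorem 4.1. By (4.2), the segment from $y^i$ to $y^i+\epsilon q$ lies in $D$. On it $G$ has slope $-1$, by property 1) or because the first column is negative. So (4.3) gives $2\Lambda(y_1^i-T_1)\ge1/2$ for every $i$. Q.E.D.

If $F$ is false, a rejecting chain gives a barrier of slope $+1$. Its abscissa is $2W-1$ at heights $0$ and $N$, and $3$ near height $N/2$. The same proof, with $q=(-1,0)$ and with $[2W-1,N]$ in place of $[0,1]$, gives $x'_1\le T_1-1/(4\Lambda)$.

**Theorem 5.1.** The data $M,\varphi,p$ of (5.1) are computed from $F$ in polynomial time and have the following properties.

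(a) Some continuation arc joins $\nu=0$ to $\nu=N$ and passes through a solution of $(P)$ with $p(x)=0$.

(b) Let a penalty path start at a solution of $(P_\nu)$ with $\nu=0$ or $\nu\ge N$. At every pair of this path with $x\in S(\nu)$ and $|p(x)|\le1$, one has $x_1>4$ if $F$ is true and $x_1<4$ if $F$ is false.

Consequently the following problem is PSPACE-complete: given a polytope $M$, a function $\varphi(x)=\langle c,x\rangle-x_1^2$ and an affine $p$, decide whether a continuation arc leads from $\nu=0$ to a point with $p(x)=0$ and $x_1>4$.

**Proof.**

1. The set $\Gamma:=\{(x,\nu):\nu\ge0,\ x\in S(\nu)\}$ is a finite union of polyhedra $\Gamma_I$. Here $\Gamma_I$ consists of the pairs for which the constraints of $M$ indexed by $I$ are active and support a multiplier. So the components of $\Gamma$ are path-connected.

   Browder's theorem [5] states that a continuous family of self-maps of a compact convex set, indexed by an interval, has a connected set of fixed points meeting both ends of the interval. Apply it to $x\mapsto\operatorname{proj}_M(x-\nabla\varphi(x)-\nu\nabla p)$ for $0\le\nu\le N$. This gives an arc from $\nu=0$ to $\nu=N$. By (4.2), $p>0$ at its beginning and $p<0$ at its end. This proves (a).

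2. Let $F$ be true. If $x\in S(\nu)$, then $x$ itself minimizes $\ell_T$ for $T=(x_1,\nu)$. By Claim 3 its shadow lies neither on $B$ nor in $[0,1]\times\{0,N\}$. Therefore the initial shadow lies in $\Omega$, and by property 2) no continuation arc can take it out of $\Omega$.

   A descent step moves the shadow horizontally, and by at most $1/50$ in view of (4.2). If the shadow is within $1/2$ of $B$, it moves to the right by Claim 3. Thus descent steps cannot leave $\Omega$ either.

   If $x\in S(\nu)$ and $|p(x)|\le1$, then (4.2) shows that the height of the shadow is within $1$ of $N/2$. Property 3) gives $x_1>5$. If $F$ is false, the shadow stays to the left of the barrier in the same way, and $x_1<3$. This proves (b).

3. By (a), (b) and (i), the decision problem is PSPACE-hard. For any input, an arc as required exists if and only if there is a sequence of pieces $\Gamma_I$ such that the first meets $\{\nu=0\}$, consecutive ones intersect, and the last meets $\{p=0,\ x_1>4\}$. Each condition is decided by linear programming. Guessing one index set at a time requires polynomial space, and Savitch's theorem completes the proof. Q.E.D.

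**Remark.** The start $\nu=0$ is that of an exterior penalty method. The start $\nu\ge N$ corresponds to a small parameter in [14]. The theorem makes no assertion about methods in which $\nu$ jumps.

The same barrier controls complementary pivoting.

**Theorem 5.2.** Let $(U,V)$ be a bimatrix game such that $U+V$ has only one nonzero entry. It is PSPACE-complete to compute the equilibrium returned by the Lemke–Howson algorithm, with lexicographic tie-breaking, for a prescribed missing label.

**Proof.** The algorithm runs in polynomial space, so only hardness has to be shown.

1. Write the above polytope as $M=\{x\ge0:Ax\le b\}$, and write $\Pi(N,\delta)=\{u\ge0:A'u\le b'\}$. Recall that $t,\sigma$ are coordinates of $u$. Let $R$ be at least four times the largest coordinate sum on either polytope. Put

   $$\Psi_\nu:=s+w/\Lambda-2\nu x_2+\langle\mu,Ax-b\rangle-\sigma+2tx_1-\langle\mu',A'u-b'\rangle.$$

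   The row player chooses $(x,\mu')\ge0$ with $\sum x_i/R+\sum\mu'_i/R'\le1$. The column player chooses $(u,\mu)\ge0$ with $\sum u_i/R+\sum\mu_i/R'\le1$. The number $R'$ is fixed below. The pure strategies are the vertices of these simplices.

   The payoffs are $4tx_1-\Psi_{N/2}$ and $\Psi_{N/2}$ respectively. They are affine in each player's choice, and their sum $4tx_1$ is nonzero at exactly one pair of vertices.

   Let $k$ be the row with $x_2=R$. As far as best responses are concerned, a bonus $\omega$ for playing $k$ replaces $N/2$ by $\nu=N/2+\omega/(2R)$.

2. Consider an equilibrium with $N/2\le\nu\le N$, and let $\bar t\in[0,R]$ be its coordinate $t$. It is a saddle point of $\Psi_\nu-4\bar tx_1$ on the two simplices.

   This function also has a saddle point on the nonnegative orthants. To obtain one, take a saddle point on $M\times\Pi(N,\delta)$ of the function without the multiplier terms, and add basic optimal multipliers of the two linear programs. Their sums are bounded, uniformly in $\nu$ and $\bar t$, by a number of polynomial bit length. Let $R'$ be four times this bound. Then both sum constraints are slack at this second saddle point.

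   Saddle points on the simplices are interchangeable. So each player has a best response to the other's equilibrium strategy at which the sum constraint is slack. Therefore the equilibrium strategies are best responses on the whole orthants. This means that $x$ minimizes $\ell_{(t,\nu)}$ on $M$, and that $u$ minimizes $\sigma-2tx_1$ on $\Pi(N,\delta)$. By Lemma 2.3, $|t-x_1|\le\epsilon<1/(4\Lambda)$.

   By Claim 3 and its counterpart, $(t,\nu)$ avoids the barrier and is on the correct side of it at $\nu=N$. Thus every continuous path of such equilibria from $\nu=N$ to $\nu=N/2$ ends with $t>4$ if $F$ is true, and with $t<4$ otherwise.

3. The algorithm with missing label $k$ traces such a path; we recall the argument from [10, 9]. Shift the payoffs to be positive. The algorithm moves continuously from $(0,0)$ through pairs $(\xi,\zeta)\ge0$ with $U\zeta\le1$ and $V^T\xi\le1$. These pairs satisfy all complementarity conditions except possibly that of row $k$.

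   After the last point with $\zeta=0$, the normalized pair is an equilibrium for the bonus $\omega=(1-(U\zeta)_k)/\sum_j\zeta_j$, which comes down from $+\infty$. At the end either $\omega=0$ or $\xi_k=0$. In the latter case $\omega$ can be lowered to $0$ without changing the strategies. Now apply part 2 to the path after its last visit to $\omega=NR$. Q.E.D.

## 6. Two Directions: Kuhn–Tucker Points.

In this section $C=M$ and

$$\varphi(x):=s+w/\Lambda-x_1^2-x_2^2.\tag{6.1}$$

A point $\bar x$, with component $\bar y$, is a Kuhn–Tucker point exactly when it minimizes $\ell_T$ for $T=\bar y$.

**Theorem 6.1.** Finding an exact Kuhn–Tucker point is CLS-complete in each of the following cases:

(a) $\varphi(x)=\langle c,x\rangle-x_1^2-x_2^2$, on a polytope;

(b) $\varphi$ is quadratic with at most two negative eigenvalues, on the unit cube.

**Proof.** Membership in CLS follows from (ii) and Lemma 2.1.

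1. Take an instance $(g,L_g,\epsilon_0)$ of (ii). Adding a constant, we may assume $g\ge0$. Let $N\ge4$ be the least power of two with

   $$(1+L_g)^2(3+4L_g)/N\le\epsilon_0^2.$$

   Put $G(v):=\lfloor N^2g(v/N)\rfloor$. Let $\bar x$ be a Kuhn–Tucker point of (6.1), and let $t:=\bar y/N$.

   For $z\in D$ apply (4.3) with $q=z-y^i$. The segment from $y^i$ to $y^i+\epsilon q$ lies within $1/25$ of $\bar y$. So every triangle meeting it lies within distance $2$ of $\bar y$. By the mean value theorem, each partial derivative of $G$ on such a triangle differs from the corresponding component of $N\nabla g(t)$ by at most $1+2L_g$. Hence

   $$N\langle\nabla g(t),z-y^i\rangle+2\Lambda\langle y^i-\bar y,z-y^i\rangle\ge-(3+4L_g)N.$$

   Multiply by $\lambda_i$ and add. Since $\sum\lambda_iy^i=\bar y$,

   $$\sum_i\lambda_i\langle y^i-\bar y,z-y^i\rangle=-\sum_i\lambda_i|y^i-\bar y|^2\le0.$$

   The term containing the large coefficient $\Lambda$ can therefore be dropped, and we obtain

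   $$\langle\nabla g(t),z'-t\rangle\ge-(3+4L_g)/N\quad\forall z'\in[0,1]^2.$$

   Let $t'$ be the projection of $t-\nabla g(t)$ onto $[0,1]^2$. Then

   $$|t-t'|^2\le\langle\nabla g(t),t-t'\rangle\le(3+4L_g)/N.$$

   The vector $t-t'-\nabla g(t)$ lies in the normal cone at $t'$. It differs from $-\nabla g(t')$ by at most $(1+L_g)|t-t'|\le\epsilon_0$. So $t'$ solves the given instance, and (a) is proved.

2. Take an instance of (a). With slack variables, write its polytope as $C=\{x\in X:Ax=b\}$, where $X$ is a full-dimensional box. For $\rho>0$ the function $\varphi+\frac\rho2|Ax-b|^2$ has at most two negative eigenvalues. If $x$ is one of its Kuhn–Tucker points on $X$, then

   $$\langle\nabla\varphi(x),z-x\rangle\ge\rho|Ax-b|^2\ge0\quad\forall z\in C.\tag{6.2}$$

   The left side is bounded on $X\times X$ by a number $c_1$ of polynomial bit length. Thus $|Ax-b|\le\sqrt{c_1/\rho}$.

   Hoffman's bound states that $\operatorname{dist}(x,C)\le c_2|Ax-b|$ for $x\in X$, with $c_2$ of polynomial bit length [16, Theorem 10.5]. Compute a point $x'\in C$ nearest to $x$ in the maximum norm. By (6.2), a suitable $\rho$ of polynomial bit length makes $x'$ an $\eta$-solution, with $\eta$ as in Lemma 2.1. That lemma turns it into an exact solution.

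   Finally, rescaling $X$ to the unit cube preserves the Kuhn–Tucker points and the number of negative eigenvalues. Q.E.D.

**Theorem 6.2.** Finding a local minimizer of $\langle c,x\rangle-x_1^2-x_2^2$ on a polytope is PLS-complete.

**Proof.** Write $y=(x_1,x_2)$. For a feasible $\bar x$ put $\ell:=\langle\nabla\varphi(\bar x),\cdot\rangle$. Then

$$\varphi(x)-\varphi(\bar x)=\ell(x)-\ell(\bar x)-|y-\bar y|^2.\tag{6.3}$$

1. We first show membership. Let $\bar x$ be a vertex. If it does not minimize $\ell$, then any minimizing vertex is better, by (6.3). Otherwise four linear programs decide whether some minimizing vertex has $y\ne\bar y$, and such a vertex is again better.

   If there is none, then for some $\gamma>0$ we have $\ell(x)-\ell(\bar x)\ge\gamma|y-\bar y|$ at all vertices. By convexity this holds on the whole polytope, and (6.3) shows that $\bar x$ is a local minimizer. Hence the problem is in PLS.

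2. Take an instance of (iii), padded so that $N\ge4$ is a power of two. As in the planar embeddings of [6], we draw its arcs in the grid. Let $Y$ consist of the grid points

   $$(u,b)\ \text{ with }0\le b\le u\qquad\text{and}\qquad(a,u)\ \text{ with }u\le a\le\mathcal S(u),$$

   where $u$ is active. Put $G(a,b):=2N-a-b$ on $Y$, and $G(a,b):=2N+2+a+b$ elsewhere. This is a grid function, and the three vertices of each triangle carry distinct values.

   Since $(0,0)\in Y$, each grid point outside $Y$ has a neighbor of smaller value to its left or below it. Each point of $Y$ has one to its right or above it, unless it equals $(\mathcal S(u),u)$ with $u$ active and $\mathcal S(u)$ not active. So a grid point without a smaller horizontal or vertical neighbor solves the instance.

3. Let $\bar x$ be a local minimizer of (6.1) for this $G$, and apply Theorem 4.1 with $T=\bar y$. On the segment from $\bar x$ to $x^i$ the function $\ell$ is constant. Hence (6.3) forces $y^i=\bar y$.

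   Take a triangle containing $\bar y$, and let $v$ be its vertex of least value. From (4.3) with $q=v-\bar y$ we get $G(\bar y)-G(v)\le1/(20\Lambda)$. The other two values exceed $G(v)$ by at least $1$, so $|\bar y-v|\le1/(10\Lambda)$.

   Suppose that $v$ has a smaller horizontal or vertical neighbor $v'$. The point $y:=v+(v'-v)/(4\Lambda)$ satisfies $G(y)\le G(\bar y)-1/(4\Lambda)$ and $|y-\bar y|\le0.35/\Lambda$. Then (4.1) gives

   $$\frac1{4\Lambda}\le\frac{0.1225}{\Lambda}+\Lambda^{-5},$$

   which is false. Thus the grid point nearest to $\bar y$ solves the instance. Q.E.D.
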